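# Matching Greedy Regression Trees in Data Streams: Conditionally Tight Space Bounds for Polynomial-Time Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much of a data stream an efficient algorithm must remember in order to learn a regression tree as good as the greedy tree grown on the entire data. Consider arbitrarily ordered streams with binary targets and a constant number of discrete features having $n$ values in total. Let the greedy tree have fixed depth $d$ and no minimum error reduction per split. With unlimited time, one pass and $\tilde O(n)$ bits suffice to match its loss up to a small additive constant. We prove that, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the optimal space exponent of polynomial-time algorithms with $p\le d-2$ passes is exactly $\lceil (d-1)/p\rceil$. Suppose instead that the greedy tree is almost perfect and we only ask for a tree of bounded size that is slightly better than trivial. Then the exponent is $\lceil (d-2)/p\rceil$ for $p\le d-3$. Both results hold for mean squared error and for least absolute deviation.**

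## I. Introduction

A greedy regression tree of depth $d$ can be grown in $d$ passes over the data, with a few counters per feature value. When passes are expensive, one would like to summarize the data and grow several levels from the summary. A small summary estimates the loss of every candidate tree, but estimating losses is different from finding a good tree. In this paper we determine how many levels summarization can save when the tree must be found in polynomial time.

**Previous work.** Kutzkov, Niepert and Ahmed [1] keep min-wise sketches for each feature value. They bound the space needed to estimate the loss at a fixed node in terms of its Jaccard similarity. They propose to run the standard greedy algorithm [2] on these sketches in order to approximate the tree learned from all the data, and to repeat this over several passes for deeper trees. Their baseline is a hash table of exact statistics for all combinations of up to $d$ feature values.

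Domingos and Hulten [3] grow trees from independently drawn examples. BOAT [4] guesses several levels from a sample and verifies them on the data. For arbitrary order, Pham, Ta and Vu [5] give algorithms for a single split, and Ta and Vu [6] prove nearly tight one-pass bounds for splitting a numeric feature. Such information-theoretic bounds cannot exceed $\tilde O(n)$ in our problem, since a sample of that size determines a nearly optimal tree.

The closest idea to ours is computational sample complexity [7], [8], where rare examples carry hints that make a hard learning problem easy. Our algorithms see every example several times, so rarity hides nothing. We use long encodings that must be compressed before their key is known, as in bounded-storage and forward-secure cryptography [9], [10]. The encodings are spiked Gaussian tensors. Lower bounds for recovering such spikes appear in [11] for bounded memory and in [12] for linear measurements. We need a different property: parts of the spike can be erased unnoticed, even by an algorithm that knows the encoded message.

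**Our Contribution.** Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. For binary targets, arbitrary order, and constant depth and number of features, we obtain the following exponents of $n$ in the space complexity of $p$-pass algorithms. Here $\varepsilon>0$ is a sufficiently small constant, and the trivial loss is 1.

| Task | Polynomial time | Unlimited time |
|---|---|---|
| Depth $d$, loss at most the greedy loss plus $\varepsilon$ | $\lceil (d-1)/p\rceil$, for $p\le d-2$ | at most 1 |
| Bounded size, loss at most $1-\varepsilon$, given greedy loss at most $\varepsilon$ | $\lceil (d-2)/p\rceil$, for $p\le d-3$ | at most 1 |

Exact hash tables give the exponent $\lceil d/p\rceil$. In the worst case, summarization therefore saves one level if we want to match the greedy tree, and two levels if we accept any nontrivial tree. The lower bounds hold even though every node that the greedy algorithm splits contains a $2^{-d}$ fraction of the examples or more, and so has constant Jaccard similarity.

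**Organization of the paper.** Section II gives definitions and Section III an overview. We construct the hard streams in Section IV and analyze their trees in Section V. Section VI proves an unconditional limit on what a small memory retains, and Section VII derives the lower bounds. Matching algorithms are in Section VIII. Section IX concludes.

## II. Preliminaries

**Regression trees.** A stream $\mathcal S$ consists of $N$ examples. Each has a constant number of discrete features and a target $y\in\{-1,1\}$. (Shifting the targets to $\{0,2\}$ changes no loss.) The feature domains have total size $n$.

A *profile* specifies a set of allowed values for each feature. A *split* partitions the values of one feature into two sets, one of which may be empty. The nodes of a tree are thus profiles. Let $\nu(Q)$ be the fraction of examples complying with a profile $Q$, and let $y(Q)$ be the sum of their targets divided by $N$. With optimal predictions in the leaves $Q$ of a tree $T$, and $0/0=0$,

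$$\mathrm{MSE}(T)=1-\sum_Q \frac{y(Q)^2}{\nu(Q)},\qquad \mathrm{LAD}(T)=1-\sum_Q|y(Q)|.$$

Since

$$\nu-\frac{y^2}{\nu}=(\nu-|y|)\Big(1+\frac{|y|}{\nu}\Big),\tag{1}$$

we have $\mathrm{LAD}\le\mathrm{MSE}\le2\,\mathrm{LAD}$.

Fix one of the two losses. A *greedy tree* splits every node of depth less than $d$ so as to minimize the resulting loss, over all features and partitions. Let $\mathrm{greedy}(\mathcal S)$ be the largest loss of a greedy tree. The way ties are broken will not matter on our hard streams.

**Problem definition.** Algorithms are randomized and succeed with probability at least $2/3$. Space is the number of bits kept between consecutive examples. Polynomial time means total time polynomial in $n$ and $N$, including the computation of the tree from the last memory state.

*Definition 1:* Match$(\varepsilon)$: Return a tree of depth at most $d$ and loss at most $\mathrm{greedy}(\mathcal S)+\varepsilon$.

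*Definition 2:* Weak$(\varepsilon,L)$: Given that $\mathrm{greedy}(\mathcal S)\le\varepsilon$, return a tree with at most $L$ leaves and loss at most $1-\varepsilon$.

**Notation.** We write TV for total variation distance, KL for relative entropy and $I$ for mutual information, the last two in nats. The standard Gaussian law in any dimension is $\mathcal N$. The vector $u^{\oplus v}$ is $u$ with coordinate $v$ negated.

A *system* $\Phi$ of arity $t$ is a list of constraints $(v_1,\dots,v_t,b)\in[\kappa]^t\times\{\pm1\}$. It defines the multilinear form

$$\Phi(\alpha_1,\dots,\alpha_t)=\mathbb E\Big[b\prod_i\alpha_i[v_i]\Big],$$

where the expectation is over a uniform constraint. Let $\|\Phi\|$ be the maximum of this form over $\alpha_i\in[-1,1]^\kappa$. A *$\xi$-witness* is a vector $w\in\{\pm1\}^\kappa$ with $\Phi(w,\dots,w)\ge1-\xi$. Systems of arity 3 list each constraint in all six orders of its variables.

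## III. Overview

**Motivation.** A sample yields, in polynomial time, a tree in which every split is within a small additive error of the best one. This tree may differ from the greedy tree, because early splits of almost equal quality can lead to very different subtrees. The question is whether a better summary, or a better way of using it, can remove the resulting difference in loss.

**Main ideas.** Almost all examples in our streams describe systems of parity constraints. A good tree yields good assignments to these systems, which are NP-hard to find. The remaining examples are hints that lead the greedy algorithm to such assignments.

A split of a discrete feature represents a long bit vector, and the means at the next level are linear functions of this vector. The greedy algorithm can therefore decode. Its root split reads a key, its next $q$ splits decode a second key, and so on, until the last key decodes the assignments. A streaming algorithm with much less than $n^{q+1}$ bits obtains only one key per pass. Each key is much longer than the message it encodes, which prevents the algorithm from following the chain backwards.

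As a result, we can erase the hint for a random system without noticeably changing the output. The algorithm must then solve that system on its own.

**Applications.**

- Suppose the method of [1] is run with any polynomial-time rule for proposing partitions. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, it cannot match the greedy loss at depth $d\ge3$ in one pass with $O(n^{d-2-\eta})$ bits per feature value, for any $\eta>0$. This does not affect the estimates in [1] for a fixed profile.
- A bounded number of trees of bounded depth have a common refinement with a bounded number of leaves. The lower bound for Weak therefore also covers boosted trees and forests of bounded size.

## IV. Proposed Construction

Fix an arity $t\in\{2,3\}$, let $D=d-t+1$, and assume $p<D$. Put

$$r=\lceil D/p\rceil,\qquad q=r-1,$$

so that $q\ge1$ and $pq\le D-1$. For an integer constant $c\ge3$ to be chosen later, let

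$$h=\kappa^{2\cdot5^{p+1}},\qquad B=h^c,\qquad s_j=h^{p-j}B\kappa\ \ (0\le j\le p),\qquad n=2ds_0,$$

$$\beta=1/h,\qquad \lambda=\lceil\ln^2n\rceil,\qquad k=\lambda/\beta^2.$$

Asymptotic notation refers to $\kappa\to\infty$ with all constants fixed.

We are given $B$ systems $\Phi_1,\dots,\Phi_B$ of arity $t$. Each has $\kappa$ variables, exactly $M\le\kappa$ constraints, and a $\xi$-witness. We place them on disjoint groups of $\kappa$ indices in $[s_p]$, and let $w\in\{\pm1\}^{s_p}$ be the concatenation of the witnesses.

### A. Keys and encodings

For a *key* $u\in\{\pm1\}^s$, let $m=s^q$ and define the unit vector $\phi(u)=u^{\otimes q}/\sqrt m$. If $u$ and $u'$ differ in $e$ coordinates, then at most a fraction $qe/s$ of the entries of their tensor powers differ. Hence

$$\|\phi(u)-\phi(u')\|^2\le4qe/s.\tag{2}$$

An *encoding* of a message $z\in[-1,1]^{s'}$ under $u$ consists of the matrices

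$$X_a=\beta z\,\phi(u)^{\mathsf T}+G_a\in\mathbb R^{s'\times m},\qquad a\in[k],$$

where all entries of the $G_a$ are independent standard Gaussians.

Draw independent uniform keys $u_j\in\{\pm1\}^{s_j}$ for $0\le j<p$, and put $u_p=w$. For $1\le j\le p$, let $C_j$ be an encoding of $u_j$ under $u_{j-1}$, with fresh noise.

### B. The stream

There are $d$ features. Put $\ell_0=1$ and $\ell_j=D-(p-j)q$ for $1\le j\le p$. Feature $i$ *carries* the vector $z_i=u_j$, where $j$ is the largest index with $\ell_j\le i$. Thus for $j\ge1$ the $q$ features preceding $\ell_j$ carry $u_{j-1}$, and features $D,\dots,d$ carry $w$.

A value of feature $i$ is a pair $(v_i,\sigma_i)$, consisting of an index into $z_i$ and a sign. There are at most $n$ values in total. The index has the following distribution $\pi_i$.

- A feature $i<D$ is *active* with probability $1/n$, and then $v_i$ is uniform. Otherwise $v_i=1$.
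- For $i\ge D$, the index is the variable in position $i-D+1$ of a uniform constraint of a uniform system.

The stream has $d$ parts, which we describe as distributions. In part $\ell$ we draw the indices and a sign $b$, then independent uniform signs $\sigma_1,\dots,\sigma_d$, and set

$$y=b\prod_{i\in W_\ell}\sigma_i.$$

The indices are independent with laws $\pi_i$, except where stated below.

1. *Part 1.* Here $W_1=\{1\}$ and $b=u_0[v_1]$.
2. *Part $\ell=\ell_j$, for $1\le j\le p$.* Here $W_\ell=\{\ell-q,\dots,\ell\}$. Choose a uniform matrix $X_a$ of $C_j$. If features $\ell-q,\dots,\ell-1$ are all active, then $b$ is the sign of the entry of $X_a$ in row $v_\ell$ and column $(v_{\ell-q},\dots,v_{\ell-1})$. Otherwise $b$ is uniform.
3. *Any other part $\ell<d$.* Here $W_\ell=\{\ell-1,\ell\}$, $v_\ell=v_{\ell-1}$ and $b=1$.
4. *Part $d$.* Here $W_d=[d]$, and $(v_D,\dots,v_d,b)$ is a uniform constraint of a uniform system.

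In every part, $v_i$ has law $\pi_i$. For $t=3$ this uses the symmetry of the systems.

Given the keys and encodings, all parts can be generated from a common uniform sample space of size $n^{O(d)}$. For part $\ell$ we list each outcome $n^{3d\ell}$ times, so $N=n^{O(d^2)}$. The fraction $\omega_\ell$ of examples in part $\ell$ satisfies

$$\sum_{\ell'<\ell}\omega_{\ell'}\le2n^{-3d}\omega_\ell.\tag{3}$$

The parts of types 3 and 4 come first, followed by parts $\ell_p,\dots,\ell_1$ and finally part 1. Each part $\ell_j$ is sorted by $a$. It thus consists of $k$ segments, one for each matrix of $C_j$.

Call this random stream $\mathcal S$. Let $\mathcal S^{-g}$ be constructed in the same way, but with group $g$ of the message $w$ set to zero in $C_p$. Constructing $\mathcal S^{-g}$ requires no witness for $\Phi_g$.

## V. Mean Squared Error and Least Absolute Deviation

Let $T^*$ be the complete tree whose nodes of depth $\ell-1$ split feature $\ell$ according to the sign $\sigma_\ell z_\ell[v_\ell]$.

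*Lemma 1:* With probability $1-o(1)$, for either loss, every greedy tree of $\mathcal S$ partitions the examples as $T^*$ does in its first $d-1$ levels of splits. Moreover, $\mathrm{greedy}(\mathcal S)$ is then at most $\xi+o(1)$ for LAD and at most $2\xi+o(1)$ for MSE.

*Proof:* We first show that for each $\ell<d$ there is $\tau_\ell\ge n^{-2d}$ such that in part $\ell$, for every index $v$ that occurs,

$$\mathbb E\Big[b\prod_{i\in W_\ell\setminus\{\ell\}}z_i[v_i]\ \Big|\ v_\ell=v\Big]=(1\pm0.01)\,\tau_\ell z_\ell[v].\tag{4}$$

For parts of types 1 and 3 this is exact with $\tau_\ell=1$. For $\ell=\ell_j$, let $m=s_{j-1}^q$. Given the keys, the left side is $n^{-q}$ times an average of $km$ independent signs of mean $\tau z_\ell[v]$, where

$$\tau=\Pr_{\Gamma\sim\mathcal N}\big[|\Gamma|\le\beta/\sqrt m\big]\ge\frac{\beta}{2\sqrt m}.$$

Since $km\tau^2\ge\lambda/4$, Hoeffding's inequality gives (4) with $\tau_\ell=n^{-q}\tau$, except with probability $e^{-\Omega(\lambda)}$. A union bound covers all $\ell$ and $v$. Assume (4) from now on.

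Let $\ell<d$, and let $P$ be a node of $T^*$ of depth $\ell-1$. It fixes $\sigma_iz_i[v_i]$ for $i<\ell$. This event is independent of the part, the indices, $b$ and $\sigma_\ell,\dots,\sigma_d$. Conditioning further on the value of any one feature leaves the weights of the parts unchanged, since they share the marginals $\pi_i$. Call the resulting mean target the *mean of that value*, and put $\mu=\omega_\ell\tau_\ell$.

The parts contribute to this mean as follows.

- A part $\ell'>\ell$ contributes zero. Its target contains $\sigma_{\ell'-1}\sigma_{\ell'}$, and one of these signs remains uniform.
- Part $\ell$ contributes zero unless the feature is $\ell$. In that case (4) applies.
- The earlier parts contribute at most $0.01\mu$ in absolute value, by (3).

Thus, up to one sign depending on $P$, the value $(v,\sigma)$ of feature $\ell$ has mean $(1\pm0.02)\mu\,\sigma z_\ell[v]$. These means form two clusters of equal weight around $\pm\mu$. All values of other features have means in $[-0.01\mu,0.01\mu]$.

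Consider a split of $P$. For a random example in $P$, let $A$ be the mean of its value and $\bar A$ the mean of its side of the split.

For MSE, the loss within $P$ is

$$1-\mathbb E\bar A^2=1-\mathbb EA^2+\mathbb E(A-\bar A)^2.$$

This is at most $1-(0.98\mu)^2$ for the split of $T^*$ and at least $1-(0.01\mu)^2$ for splits of other features. An optimal split therefore uses feature $\ell$, and by comparison with $T^*$ it has $\mathbb E(A-\bar A)^2\le(0.02\mu)^2$. Each cluster then contains a point within $0.03\mu$ of a side mean. The two side means are consequently within $0.05\mu$ of $\mu$ and $-\mu$. An optimal split assigns each value to the strictly nearer side mean, so it separates the clusters.

For LAD, the loss within $P$ is $1-\mathbb E|\bar A|\ge1-\mathbb E|A|$. For feature $\ell$, equality holds exactly when the clusters are separated, and the loss is then at most $1-0.98\mu$. Other features give at least $1-0.01\mu$.

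The first claim follows by induction on $\ell$. The last greedy splits are at least as good as those of $T^*$, so it remains to bound the loss of $T^*$. With probability $1-o(1)$, an example lies in part $d$ and has no active feature. For such examples,

$$y\prod_{i=1}^d\sigma_iz_i[v_i]=\Big(\prod_{i<D}z_i[1]\Big)\,b\prod_{i\ge D}w[v_i].$$

The product multiplying $y$ is constant on each leaf, and the expectation of the right side has absolute value at least $1-\xi$. Hence $\mathrm{LAD}(T^*)\le\xi+o(1)$, and (1) gives the bound for MSE. □

Next we show that a good tree certifies that many of the systems have large norm. Let $y_g(Q)$ be the expectation of $y\mathbf 1_Q$ in part $d$, conditioned on choosing system $g$. Define

$$\mathrm{cor}_g(T)=\sum_{\text{leaves }Q}|y_g(Q)|\in[0,1].$$

This quantity is computable in polynomial time from $T$ and $\Phi_g$. By (3),

$$1-\mathrm{LAD}(T)\le\frac1B\sum_g\mathrm{cor}_g(T)+o(1).\tag{5}$$

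*Lemma 2:* Let $\Phi_g$ be any system, with or without a witness. Every profile $Q$ satisfies $|y_g(Q)|\le2^{-d}\|\Phi_g\|$. If $t=2$ and $T$ has depth at most $d$, then $\mathrm{cor}_g(T)\le\|\Phi_g\|$.

*Proof:* For a function $f$ on the values of a feature, write $f^\circ[v]=(f(v,1)-f(v,-1))/2$. Let $Q$ allow the sets $V_i$, and put $\alpha_i=\mathbf 1_{V_i}^\circ$. Then $|\alpha_i[v]|\le1/2$, and averaging over the signs gives

$$y_g(Q)=\Big(\prod_{i<D}\mathbb E\,\alpha_i[v_i]\Big)\Phi_g(\alpha_D,\dots,\alpha_d).$$

This proves the first claim. It also shows that $y_g(Q)=0$ if some feature is unrestricted.

For the second claim, let $f=\operatorname{sign}y_g(Q)$ on each leaf $Q$, so that $\mathrm{cor}_g(T)=\mathbb E[fy]$. A leaf with $f\ne0$ tests each feature exactly once. Fix the values of the first $d-2$ features, which are independent of the last two. The restriction of $f$ then has the form

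$$\mathbf 1_V(x)f_1(x')+(1-\mathbf 1_V(x))f_2(x'),$$

where $x,x'$ are the last two features in some order and $|f_1|,|f_2|\le1$. Up to sign, its correlation with $y$ is $\Phi_g$ evaluated on $\mathbf 1_V^\circ$ and $f_1^\circ-f_2^\circ$. The entries of these vectors are bounded by $1/2$ and $2$, so the correlation is at most $\|\Phi_g\|$. □

## VI. Limits of Data Summarization

We first study a single encoding $X_1,\dots,X_k$ of a fixed message $z\in\{\pm1\}^{s'}$. Its key $u$ is uniform in $\{\pm1\}^s$, with $s\ge1/\beta$, and is determined by a random variable $Z$ independent of the noise. Write $\phi=\phi(u)$.

Player $a$ holds $X_a$, and one further player holds $Z$. They run a deterministic protocol in a fixed speaking order, with a transcript $\Pi$ visible to all. Each of the first $k$ players writes at most $\beta^2ms'/2$ bits. Let

$$J=\frac1s\,I(u;\Pi,X_1,\dots,X_k).$$

The inputs producing a given transcript form a product set. Hence the $X_a$ are independent given $(\Pi,Z)$.

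We will bound how sensitive the transcript is to small changes of the message, and then convert sensitivity into information. These steps are modelled on the use of Fisher information in [13] and [14]. We need the following standard inequalities.

*Fact 1:*

(a) (Pinsker) $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

(b) (Talagrand [15]) A vector $x$ with law $P$ can be coupled with $\Gamma\sim\mathcal N$ so that $\mathbb E\|x-\Gamma\|^2\le2\,\mathrm{KL}(P\|\mathcal N)$.

(c) (Marton [16]) A law $P$ on $\{\pm1\}^s$ can be coupled with the uniform law $U$ at expected Hamming distance at most $\sqrt{s\,\mathrm{KL}(P\|U)/2}$.

*Fact 2:* If $u$ is uniform in $\{\pm1\}^s$ and $O$ has conditional law $P_u$, then $I(u;O)\le\sum_v\mathbb E\,\mathrm{TV}(P_u,P_{u^{\oplus v}})$.

Indeed, the logarithmic Sobolev inequality on the cube [17] states that $\mathrm{Ent}(f^2)\le\frac12\sum_v\mathbb E(f(u)-f(u^{\oplus v}))^2$. Take $f(u)^2$ to be the density of $P_u$ at a point, use $(\sqrt x-\sqrt{x'})^2\le|x-x'|$, and integrate over the point.

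*Lemma 3:* Let $G_{a,v}$ be row $v$ of $G_a$, and let

$$F_{a,v}=\mathbb E\big(\mathbb E[\langle G_{a,v},\phi\rangle\mid\Pi,Z]\big)^2.$$

For every $a$, the average of $F_{a,v}$ over $v\in[s']$ is $O(\sqrt{J+\beta})$.

*Proof:* Choose $v$ uniformly and independently. Let $x$ be row $v$ of $X_a$, and let $Y$ consist of $v$, $\Pi$ and the preceding rows of $X_a$. We claim that

$$I(x;Z\mid Y)\le\beta^2/2,\qquad \mathbb E\,\mathrm{KL}(P_{x|Y}\|\mathcal N)\le\beta^2m,\qquad I(u;Y)\le Js.\tag{6}$$

The third bound is data processing. For the others, let $Z'$ consist of $Z$ and all matrices except $X_a$. Given the earlier messages, each message is a function of either $X_a$ or $Z'$. Conditioning on it therefore cannot increase their mutual information, and

$$I(X_a;Z\mid\Pi)\le I(X_a;Z'\mid\Pi)\le I(X_a;Z')\le\mathbb E\,\mathrm{KL}(P_{X_a|Z'}\|\mathcal N)=\beta^2s'/2.$$

By convexity and the bound on the number of bits written by player $a$,

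$$\mathbb E\,\mathrm{KL}(P_{X_a|\Pi}\|\mathcal N)\le\mathbb E\,\mathrm{KL}(P_{X_a|\Pi,Z'}\|\mathcal N)=I(X_a;\Pi\mid Z')+\beta^2s'/2\le\beta^2ms'.$$

The chain rule over the rows now gives (6).

*The key is spread out.* Put $K=\sqrt\beta\,m$. Let $V=V(Y)$ be the span of the eigenvectors of $\mathbb E[\phi\phi^{\mathsf T}\mid Y]$ with eigenvalue above $1/K$. The trace is 1, so $\dim V\le K$. Let $P_V$ be the orthogonal projection onto $V$, and put $\psi=\phi-P_V\phi$. Then $\mathbb E[\psi\psi^{\mathsf T}\mid Y]$ has operator norm at most $1/K$.

Given $Y$, couple $u$ with a uniform $u'$ using Fact 1(c). By (2) and (6), $\mathbb E\|\phi-\phi(u')\|^2=O(\sqrt J)$. The entries of $\phi(u')$ with a repeated index have total squared norm at most $q^2/s$. The second moment matrix of the other entries has norm at most $q!/m$, because two of them are correlated only if their index tuples are permutations of each other. Thus $\mathbb E\|P_V\phi(u')\|^2=O(K/m+1/s)$, and

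$$1-\mathbb E\|\psi\|^2=\mathbb E\|P_V\phi\|^2=O(\sqrt{J+\beta}).\tag{7}$$

*The row remains random along the key.* Draw $x'$ from $P_{x|Y}$, independently of $Z$ given $Y$. Conditionally on $(Y,P_Vx')$, use Fact 1(b) to write

$$x'=P_Vx'+\Gamma+e,$$

where $\Gamma$ is a standard Gaussian in $V^\perp$ and $e\in V^\perp$. Make this coupling without reference to $Z$. The chain rule and (6) give $\mathbb E\|e\|^2\le2\beta^2m$. Since $e$ and $\psi$ are independent given $Y$,

$$\mathbb E\langle e,\psi\rangle^2\le2\beta^2m/K=2\beta^{3/2}.$$

Let $A=\mathbb E[\langle x,\phi\rangle\mid Y,Z]$ and $\theta=\beta^{1/4}$. Given $(Y,Z,P_Vx')$, the variable $\langle\Gamma,\psi\rangle$ is a centered Gaussian of variance $\|\psi\|^2$. Since the cosine is 1-Lipschitz,

$$\mathbb E\cos\big(\theta(\langle x',\phi\rangle-A)\big)\le\mathbb E\,e^{-\theta^2\|\psi\|^2/2}+\sqrt2\,\beta.$$

By (6) and Fact 1(a), replacing $x'$ with $x$ changes the left side by at most $\beta$. Using $\cos\zeta\ge1-\zeta^2/2$, and $e^{-\zeta}\le1-\zeta+\zeta^2/2$ for $\zeta\ge0$, we obtain

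$$\mathbb E(\langle x,\phi\rangle-A)^2\ge\mathbb E\|\psi\|^2-6\sqrt\beta.$$

The left side is the expected conditional variance of $\langle G_{a,v},\phi\rangle$ given $(Y,Z)$. This variable has second moment 1. By (7), its conditional mean therefore has second moment $O(\sqrt{J+\beta})$. Conditioning only on $(v,\Pi,Z)$ cannot increase that quantity. □

*Lemma 4:* Partition $[s']$ into groups of size $\gamma$, where $4\gamma\beta^2\le1$. For each group $g$, let $z^g\in[-1,1]^{s'}$ agree with $z$ outside $g$. Let $\delta_g$ be the total variation distance between the laws of $(\Pi,Z)$ for the messages $z$ and $z^g$. The average of $\delta_g$ is

$$O\big(\gamma\sqrt\lambda\,(J+\beta)^{1/4}\big).$$

*Proof:* All expectations refer to the message $z$. Put $\Delta=\beta(z^g-z)\phi^{\mathsf T}$, so that $\|\Delta\|^2\le4\gamma\beta^2\le1$ in the Frobenius norm. The likelihood ratio of $X_a$ is

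$$L_a=\exp\big(\langle\Delta,G_a\rangle-\|\Delta\|^2/2\big).$$

Let $R_a=\mathbb E[L_a\mid\Pi,Z]-1$. By conditional independence, the likelihood ratio of $(\Pi,Z)$ is $\prod_a(1+R_a)$. For the same reason, $\mathbb E[R_aR_{a'}]=\mathbb E[(L_a-1)(L_{a'}-1)]=0$ when $a\ne a'$.

A Gaussian integral gives

$$\mathbb E(L_a-1-\langle\Delta,G_a\rangle)^2=e^{\|\Delta\|^2}-1-\|\Delta\|^2\le\|\Delta\|^4.$$

By the inequalities of Jensen and Cauchy–Schwarz,

$$\mathbb ER_a^2\le8\gamma\beta^2\sum_{v\in g}F_{a,v}+32\gamma^2\beta^4.$$

Let $\rho_g=\sum_a\mathbb ER_a^2$. Since $k\beta^2=\lambda$, Lemma 3 shows that the average of $\rho_g$ is $O(\gamma^2\lambda\sqrt{J+\beta})$.

We always have

$$1-\prod_a(1+R_a)\le\Big|\sum_aR_a\Big|+4\sum_aR_a^2.$$

If some $R_a<-1/2$, the right side exceeds 1. Otherwise the inequality follows from $\ln(1+R_a)\ge R_a-R_a^2$. The expectation of the positive part of the left side is $\delta_g$. Hence

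$$\delta_g\le\min\{1,\sqrt{\rho_g}+4\rho_g\}\le5\sqrt{\rho_g},$$

and concavity completes the proof. □

We now apply Lemma 4 once per pass, in the manner of pointer chasing arguments [18].

*Theorem 1:* Fix the systems and their witnesses. Consider any $p$-pass algorithm with at most $s_p^r/(2ph^2)$ bits of space. It may take unlimited time and may depend on the systems and witnesses. The total variation distance between its outputs on $\mathcal S$ and $\mathcal S^{-g}$, averaged over $g\in[B]$, is $O(1/\kappa)$.

*Proof:* By convexity we may fix the random bits of the algorithm. Assign each matrix to a player, and part 1 to a further player. Each player runs the algorithm on its segment and writes the memory state. The other parts are known to everyone. A player of $C_j$ writes at most $s_p^r/(2h^2)\le\beta^2s_{j-1}^qs_j/2$ bits in total.

For $1\le j\le p$, let $\Pi_j$ be the transcript up to the end of part $\ell_j$ in pass $j$. Let $\Pi_0$ be empty. For $0\le j<p$, let $O_j$ consist of all keys and encodings except $u_j$ and $C_j$, and put

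$$J_j=\frac1{s_j}\,I(u_j;\Pi_j,O_j).$$

Between the ends of $\Pi_j$ and $\Pi_{j+1}$, the algorithm does not read part $\ell_j$. Therefore

$$\Pi_{j+1}\text{ is a function of }(\Pi_j,O_j).\tag{8}$$

For $1\le j\le p$, condition on $H=(u_j,\dots,u_p,C_{j+1},\dots,C_p)$ and put $Z=(u_0,\dots,u_{j-1},C_1,\dots,C_{j-1})$. Since $Z$ is independent of $H$, we are in the setting of Lemma 4, with message $u_j$, key $u_{j-1}$ and transcript $\Pi_j$. By (8), its parameter $J$ has expectation at most $J_{j-1}$ over $H$. By concavity, the average distance in that lemma has expectation

$$O\big(\gamma\sqrt\lambda\,(J_{j-1}+\beta)^{1/4}\big).\tag{9}$$

We bound $J_j$ by Fact 2. Negating one coordinate of $u_j$ changes the law of $(\Pi_j,O_j)$ in two ways, and the distance is at most the sum of the two contributions.

First, it changes the law of $O_j$ through the mean of $C_{j+1}$. By (2), this mean moves by a vector of squared norm at most $k\beta^2s_{j+1}\cdot4q/s_j=4q\lambda/h$. By Fact 1(a), the contribution is $O(\sqrt{\lambda/h})$.

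Second, for $j\ge1$ it changes the law of $\Pi_j$ given $O_j$, through the message of $C_j$. On average over the coordinate, this contribution is bounded by (9) with $\gamma=1$. Thus

$$J_0=O\big(\sqrt{\lambda/h}\big),\qquad J_j=O\big(\sqrt\lambda\,(J_{j-1}+1/h)^{1/4}\big).$$

Since $\sqrt\lambda=O(\ln h)$, induction gives $J_j=O(h^{-1/5^{j+1}})$.

Finally, apply (9) with $j=p$ and $\gamma=\kappa$, where the altered messages have one group set to zero. The average distance is $O(\kappa h^{-1/5^{p+1}})=O(1/\kappa)$. The output of the algorithm is a function of $(\Pi_p,Z)$, so the same bound holds for it. □

## VII. Processing Time

*Fact 3 (Håstad [19]):* Consider linear equations modulo 2.

(a) With exactly three variables per equation and any constant $\zeta\in(0,1/4)$, it is NP-hard to distinguish instances in which a fraction $1-\zeta$ can be satisfied from those in which at most $1/2+\zeta$ can.

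(b) With two variables per equation, there are constants $0<\zeta_1<\zeta_2$ for which it is NP-hard to distinguish whether the minimum violated fraction is at most $\zeta_1$ or at least $\zeta_2$.

*Lemma 5:* It is NP-hard to distinguish systems with a $\xi$-witness from

(a) systems with $\|\Phi\|\le\xi$, for $t=3$ and every constant $\xi\in(0,1/2)$;

(b) systems with $\|\Phi\|\le1-C\xi$, for $t=2$, an absolute constant $C\in(1,2]$, and arbitrarily small constants $\xi>0$.

*Proof:* (a) Use Fact 3(a) with $\zeta=\xi/9$, listing each equation in all six orders. The first case gives a $\xi$-witness. In the second case, $f(\alpha)=\Phi(\alpha,\alpha,\alpha)$ is multilinear and odd, so $|f|\le2\zeta$ on $[-1,1]^\kappa$. For uniform signs $\sigma_i$,

$$6\,\Phi(\alpha_1,\alpha_2,\alpha_3)=\mathbb E\big[\sigma_1\sigma_2\sigma_3\,f(\sigma_1\alpha_1+\sigma_2\alpha_2+\sigma_3\alpha_3)\big].$$

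Hence $\|\Phi\|\le27\cdot2\zeta/6=\xi$.

(b) Write the equations multiplicatively. Replace $xx'=b$ by $xe=b$ and $x'e=1$, with a new variable $e$ listed second. The minimum number of violations is unchanged. Adding copies of one equation on two fresh variables scales the violated fraction by an arbitrarily small constant. The two positions use disjoint variables, so $\|\Phi\|$ is one minus twice the minimum violated fraction. Take $C=\min\{2,\zeta_2/\zeta_1\}$. □

*Theorem 2:* Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Fix $d$, $p$, $\eta>0$ and either loss. The following hold already for streams with $d$ features and length $n^{O(d^2)}$.

(a) If $p\le d-3$, then for all constants $\varepsilon\in(0,1/2)$ and $L\ge1$, no polynomial-time $p$-pass algorithm solves Weak$(\varepsilon,L)$ with $O(n^{\lceil(d-2)/p\rceil-\eta})$ bits.

(b) If $p\le d-2$, then for a constant $\varepsilon>0$ depending only on $d$, no polynomial-time $p$-pass algorithm solves Match$(\varepsilon)$ with $O(n^{\lceil(d-1)/p\rceil-\eta})$ bits.

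*Proof:* Suppose such an algorithm exists. By stopping it when necessary, we may assume that it obeys its bounds on time, space, and tree size or depth on every input. Use the construction with $t=3$ in (a) and $t=2$ in (b). The algorithm then has $O(n^{r-\eta})$ bits. Choose $c>(pr+2)/\eta$. Since $h\le n^{1/c}$ and $s_p^r/h^2=\Omega(n^r/h^{pr+2})$, Theorem 1 applies for large $\kappa$.

Call the two kinds of systems in Lemma 5 *positive* and *negative*. We choose $\xi$ and a threshold $\vartheta\ge0$ with two properties.

1. If $\Phi_g$ is negative, then $\mathrm{cor}_g(T)\le\vartheta$ for every possible output $T$.
2. If all systems are positive, then with probability $2/3-o(1)$ the output on $\mathcal S$ satisfies $\frac1B\sum_g\mathrm{cor}_g(T)\ge\vartheta+\varepsilon/2$.

In case (a), take $\xi=\varepsilon/(4L)$ and $\vartheta=\varepsilon/4$. Lemma 2 gives property 1. By Lemma 1, the promise of Weak holds with probability $1-o(1)$. A correct output has $\mathrm{LAD}(T)\le1-\varepsilon$ under either loss, so (5) gives property 2.

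In case (b), take $\xi$ sufficiently small in terms of $d$, and put $\varepsilon=(C-1)\xi/2$ and $\vartheta=1-C\xi$. Lemma 2 again gives property 1. By (5), property 2 follows if, on the event of Lemma 1, a correct output satisfies

$$\mathrm{LAD}(T)\le\xi+\varepsilon+o(1).\tag{10}$$

For the LAD loss this is immediate. For MSE, we have

$$\mathrm{LAD}(T)\le\mathrm{MSE}(T)\le2\xi+\varepsilon+o(1)\le3\xi.$$

There are at most $2^d$ leaves, and each has $|y(Q)|\le2^{-d}+o(1)$ by Lemma 2 and (3). So every leaf has $|y(Q)|\ge2^{-d}-4\xi$ and $\nu(Q)-|y(Q)|\le3\xi$. For small $\xi$, this gives $|y(Q)|/\nu(Q)\ge1-2^{d+3}\xi$. By (1),

$$\mathrm{LAD}(T)\le\frac{2\xi+\varepsilon+o(1)}{2-2^{d+3}\xi},$$

which implies (10) when $\xi$ is small enough.

We now build circuits, using a covering argument similar to that of [20]. Adding unused variables ensures $M\le\kappa$. Fix $\kappa$, $M$ and one witness for each positive system of this size. Let $\mathcal R$ be any nonempty set of such systems. Draw $\Phi_1,\dots,\Phi_B$ independently and uniformly from $\mathcal R$, and draw $g$ uniformly.

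Since $\mathrm{cor}_g\le1$, property 2 shows that the output on $\mathcal S$ has $\mathrm{cor}_g(T)>\vartheta$ with probability at least $\varepsilon/3-o(1)$. By Theorem 1, the output on $\mathcal S^{-g}$ has this property with probability at least $\varepsilon/4$ for large $\kappa$. These bounds are uniform in $\mathcal R$.

In the latter experiment, $\Phi_g$ is independent of $g$, the other systems, the keys, the encodings and the random bits of the algorithm. Fix all of these so as to preserve the probability. Only the signs of the encodings enter the stream, so the fixed data take polynomially many bits.

We obtain a circuit of size polynomial in $\kappa$. It inserts its input system in position $g$, generates the stream, runs the algorithm, and accepts if $\mathrm{cor}_g(T)>\vartheta$. It accepts at least an $\varepsilon/4$ fraction of $\mathcal R$. By property 1, it accepts no negative system.

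Start with all $2^{O(\kappa\log\kappa)}$ positive systems, remove those accepted, and repeat. After $O(\kappa\log\kappa)$ rounds none remain. The disjunction of these circuits solves the problem of Lemma 5, so $\mathrm{NP}\subseteq\mathrm{P/poly}$. □

## VIII. Matching Algorithms

The upper bounds combine the hash table described in [1] with a sample.

*Fact 4 (Alon and Naor [21]):* Given a real matrix, one can find in polynomial time a set of rows and a set of columns whose submatrix sum is, in absolute value, at least an absolute constant times the largest possible.

*Theorem 3:* Fix $d\ge3$, $p$, a constant $\varepsilon>0$ and either loss.

(a) With unlimited time, Match$(\varepsilon)$ can be solved in one pass with $O(n\log(nN))$ bits.

(b) In polynomial time, Match$(\varepsilon)$ can be solved in $p$ passes with $O(n^{\lceil(d-1)/p\rceil}\log(nN))$ bits.

(c) If $\varepsilon$ is small enough in terms of $d$, then Weak$(\varepsilon,2^d)$ can be solved in polynomial time and $p$ passes with $O(n^{\lceil(d-2)/p\rceil}\log(nN))$ bits.

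*Proof:* In the first pass, draw $O(n/\zeta^2)$ independent uniform examples by reservoir sampling, for a sufficiently small constant $\zeta$. There are at most $2^n$ profiles. By Hoeffding's inequality, with probability at least $0.9$ the sample estimates all $\nu(Q)$ and $y(Q)$ within $\zeta$. On the convex set $|y|\le\nu$, the partial derivatives of $y^2/\nu$ are bounded by 2 and 1. So the sample estimates either loss of every tree of depth at most $d$ within $3\cdot2^d\zeta$. Exhaustive search on the sample proves (a).

One pass with $O(n^r)$ counters grows $r$ greedy levels exactly. For each current leaf and each combination of values of at most $r$ features, count the examples with each target. These counts give the statistics of every feature value at every node fewer than $r$ levels below the leaf. A best split is then found in polynomial time, by sorting the values by their means for MSE [2], and by the signs of the means for LAD.

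For (b), grow $d-1$ levels exactly and choose the last splits optimally on the sample. The loss is within $6\cdot2^d\zeta$ of that of a greedy tree.

For (c), grow $d-2$ levels exactly. A greedy tree extending them has loss at most $1/2$, so one of its leaves has $|y(Q)|\ge2^{-d-1}$. This leaf is obtained from one of our leaves by restricting at most two features. For each of our leaves and each pair of features, form the matrix of sampled target sums and apply Fact 4. The best result is a profile $Q'$ with $|y(Q')|=\Omega(2^{-d})$. Two further splits make $Q'$ a leaf, and either loss is then at most $1-y(Q')^2=1-\Omega(4^{-d})$. □

## IX. Conclusions and Future Directions

Under the assumption $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, exact counting for all but the last one or two levels has the optimal space exponent among polynomial-time algorithms for the two tasks studied. Near-linear space is possible with $d-1$ passes for Match and $d-2$ passes for Weak, and with no fewer. Some complexity assumption is necessary: if $\mathrm P=\mathrm{NP}$, the search in Theorem 3(a) takes polynomial time.

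These are worst-case asymptotic results. Our streams are adversarially ordered, and their first $d-1$ greedy splits reduce the loss by only an inverse polynomial amount. It remains to determine the space needed in random order, and when the greedy algorithm requires a constant error reduction at each split. It would also be interesting to obtain the same exponents from the weaker assumption $\mathrm{NP}\ne\mathrm{RP}$.
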